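# Optimal Covering-Number Risk Bounds for Infinitely Divisible Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Tao (2011) bounded the uniform deviation of a Lipschitz class on $\mathbb R^K$, sampled from an infinitely divisible (ID) distribution, in terms of its $L_1$ covering numbers. For $K\ge3$ we find the best possible bound of this kind on the expected deviation. It is exact, up to a constant depending only on $K$, for every sample size and every growth of the covering numbers. The functions may be unbounded, and the distribution may have a Gaussian component. If the logarithm of the covering number grows like $\delta^{-p}$ with $p<K$, the worst-case rate is $N^{-1/2}$ for $p<K/(K-1)$ and $(\ln N/N)^{1/(1+p-p/K)}$ for $p>K/(K-1)$. At the threshold it is $N^{-1/2}(\ln N)^{3/2-1/(2K)}(\ln\ln N)^{1/(2K)}$. For all $1<p<K$ this is faster, by a power of $N$, than both the sharp generic rate $N^{-1/(1+p)}$ and the Wasserstein rate $N^{-1/K}$. We also solve the problem for Lévy measures with polynomial tails of order $q>2$.

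## 1 Introduction

A distribution is infinitely divisible (ID) when it has a convolution root of every order. The Gaussian, compound Poisson, Gamma and Pareto laws are examples, as is the law of any increment of a Lévy process. This paper asks how quickly empirical risks approach expected risks when the data have such a distribution.

Let $\mathbf z_1,\mathbf z_2,\dots$ be independent copies of an ID vector $\mathbf z\in\mathbb R^K$. Let $\mathcal F$ be a class of loss functions that are $\lambda$-Lipschitz for the Euclidean norm. We take it to be countable to avoid questions of measurability. Write
$$
\mathrm E_Nf=\frac1N\sum_{n=1}^Nf(\mathbf z_n),\qquad \Delta_N=\sup_{f\in\mathcal F}|\mathrm E_Nf-\mathrm Ef|.
$$
A risk bound is an upper estimate of $\Delta_N$. As in Zhang and Tao (2011), we measure the size of $\mathcal F$ by the entropy
$$
H(\delta)=\ln\mathrm E\,\mathcal N\big(\mathcal F,\delta,L_1(\mathbf Z_1^{2N})\big),
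$$
where $\mathcal N$ is the covering number for the empirical $L_1$ norm on $\mathbf z_1,\dots,\mathbf z_{2N}$.

To compare earlier results, suppose that $H(\delta)\lesssim\delta^{-p}$. Zhang and Tao (2011) combined a deviation inequality of Houdré (2002) with a cover at a single scale, and their theorem gives the rate $N^{-1/(2+p)}$. Chaining does better for bounded classes: it gives $N^{-1/2}$ for $p<1$ and $N^{-1/(1+p)}$ for $p>1$. These rates are sharp for generic classes; see Dudley (1982) and Han (2021), who use $L_1$ brackets, and Deb and Mukherjee (2024) for dependent data. If one ignores $H$ and uses only the Lipschitz property, convergence in Wasserstein distance gives $N^{-1/K}$ for $K\ge3$ (Dudley, 1969; Fournier and Guillin, 2015).

We show that the two assumptions together give more than either one alone, and we determine how much more.

- Theorem 4.2 is a new risk bound under weaker hypotheses than those of Zhang and Tao. It yields the rate $N^{-1/2}$ for all $p<K/(K-1)$. Between that threshold and $K$, it yields the exponent $1/(1+p-p/K)$. For $K=3$ and $p=2$, the three earlier exponents are $1/4$, $1/3$ and $1/3$, and the new one is $3/7$.
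- Theorem 4.3 shows that the bound is attained up to a constant for every entropy profile, so even its logarithmic factors are necessary.
- Theorem 4.4 gives matching upper and lower bounds without an exponential moment.

The power of $N$ comes from the classical interpolation of entropy numbers between $L_1$ and $L_\infty$, applied on dyadic shells as in Fournier and Guillin (2015). This does not give the exact order, because a single Lipschitz function cannot be maximally rough at all scales (*cf.* Dorronsoro, 1985). We express that fact through wavelet nets, related to the codes of Birgé and Massart (2000) and Cohen *et al.* (2001). We then exploit it by generic chaining, in the manner of Talagrand's ellipsoid theorem (Talagrand, 2014). The lower bound builds a function scale by scale, an idea that goes back to Ajtai *et al.* (1984).

Section 2 fixes notation for ID distributions, and Section 3 records a deviation inequality. Section 4 states the risk bounds, and Section 5 derives their rates. The main proofs are in Section 6, and Section 7 concludes.

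## 2 Infinitely Divisible Distributions

We refer to Sato (1999) for the facts in this section. An ID law is determined by its generating triplet $(\mathbf a,\Sigma,\nu)$ through the Lévy–Khintchine formula
$$
\ln\mathrm E\,\mathrm e^{i\langle\theta,\mathbf z\rangle}=i\langle\mathbf a,\theta\rangle-\tfrac12\langle\theta,\Sigma\theta\rangle+\int\big(\mathrm e^{i\langle\theta,\mathbf u\rangle}-1-i\langle\theta,\mathbf u\rangle\mathbf 1_{\|\mathbf u\|\le1}\big)\nu(d\mathbf u).
$$
For a finite measure $\nu$, the *compound Poisson* law is the law of the sum of the points (the jumps) of a Poisson process with intensity $\nu$. It is ID with $\Sigma=\mathbf 0$.

**Definition 2.1** *For $t\ge0$ let*
$$
\Lambda(t)=\frac{t^2}2\operatorname{tr}\Sigma+\int\big(\mathrm e^{t\|\mathbf u\|}-1-t\|\mathbf u\|\big)\nu(d\mathbf u),\qquad \Lambda^*(x)=\sup_{t\ge0}\{tx-\Lambda(t)\}.
$$

The condition that $\mathrm E\,\mathrm e^{t\|\mathbf z\|}<\infty$ for some $t>0$ holds exactly when $\Lambda(1/\sigma)\le1$ for some $\sigma>0$. We use $\sigma$ as the scale of the distribution.

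**Definition 2.2** *For $q>2$, let $\mathcal I_q$ be the set of ID laws with $\operatorname{tr}\Sigma+\int_{\|\mathbf u\|\le1}\|\mathbf u\|^2\nu(d\mathbf u)\le1$ and $\nu(\|\mathbf u\|>r)\le r^{-q}$ for all $r\ge1$.*

Every ID law with $\nu(\|\mathbf u\|>r)=O(r^{-q})$ belongs to $\mathcal I_q$ after rescaling.

## 3 Deviation Inequality

For $\Sigma=\mathbf 0$, Houdré (2002) proved that every 1-Lipschitz function $g$ satisfies
$$
\ln\mathrm E\,\mathrm e^{t(g(\mathbf z)-\mathrm Eg)}\le\Lambda(t),\qquad t\ge0. \tag{1}
$$
The inequality extends to any $\Sigma$: condition on the jump part, use Gaussian concentration, and apply (1) to the conditional mean.

Suppose that $\Lambda(1)\le1$. Then $\mathrm E\|\mathbf z-\mathrm E\mathbf z\|^2\le2\Lambda(1)\le2$, so (1) gives
$$
\mathrm E\,\mathrm e^{\|\mathbf z-\mathrm E\mathbf z\|}\le\mathrm e^{1+\sqrt2}. \tag{2}
$$

The next statement is a standard use of the martingale method (*cf.* Zhang and Tao, 2011; Kontorovich, 2014).

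**Proposition 3.1** *If $\Lambda(t)<\infty$ for some $t>0$, then for all $\xi>0$,*
$$
\Pr\{\Delta_N>\mathrm E\Delta_N+\xi\}\le\exp\{-N\Lambda^*(\xi/\lambda)\}.
$$

**Proof.** The function $N\Delta_N$ is $\lambda$-Lipschitz in each sample point. Given the past, the $n$th increment of its Doob martingale is therefore a centered $\lambda$-Lipschitz function of $\mathbf z_n$. By (1), $\ln\mathrm E\,\mathrm e^{tN(\Delta_N-\mathrm E\Delta_N)}\le N\Lambda(\lambda t)$. Markov's inequality finishes the proof. ■

The problem is thus to determine $\mathrm E\Delta_N$.

## 4 Risk Bounds for Infinitely Divisible Distributions

We first define the quantity that governs the risk.

**Definition 4.1** *A profile is a non-increasing sequence $\boldsymbol\delta=(\delta_k)_{k\ge0}$ in $(0,\infty]$. Given a profile, put*
$$
\varepsilon_k=\min\{\delta_k,2^{-k/K}\},\qquad \mu_k=2^{k/K}\varepsilon_k,\qquad r_k=\ln(\mathrm e/\mu_k),
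$$
$$
t_k=\sqrt{\frac{\varepsilon_kr_k2^{k(1-1/K)}}N},\qquad \kappa=\min\{k:t_k\ge\varepsilon_k\},\qquad I_i=\{k:2^i\le r_k<2^{i+1}\}.
$$
*On $[0,1]$ let $\varphi(v)=v\ln(\mathrm e/v)$ and $\omega=\varphi^{1/(2K)}$. Define*
$$
\Gamma_i=\max\Big\{\sum_{k\in I_i,\,k<\kappa}\omega(v_k)t_k:\ v_k\ge0,\ \sum_kv_k\le1\Big\},\qquad
R_N(\boldsymbol\delta)=\frac1{\sqrt N}+\varepsilon_\kappa+\sum_{i\ge0}\Gamma_i .
$$

Both $\varphi$ and $\omega$ are increasing concave bijections of $[0,1]$. We will often use
$$
Nt_k^2=\mu_kr_k2^{k(1-2/K)},\qquad t_k\ge\varepsilon_k\iff r_k2^k\ge N\mu_k . \tag{3}
$$
In particular $2^\kappa\le2N$.

**Theorem 4.2** *Let $\mathbf z$ be ID with any triplet such that $\Lambda(1/\sigma)\le1$. Let $\mathcal F$ be a class of $\lambda$-Lipschitz functions with $H(\lambda\sigma\delta_k)\le2^k$ for all $k\ge0$. If $K\ge3$, then $\mathrm E\Delta_N\le C_K\lambda\sigma R_N(\boldsymbol\delta)$, and for all $\xi>0$,*
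$$
\Pr\{\Delta_N>C_K\lambda\sigma R_N(\boldsymbol\delta)+\xi\}\le\exp\{-N\Lambda^*(\xi/\lambda)\}. \tag{4}
$$
*Here $C_K$ depends only on $K$. Moreover, for every $K\ge1$ and $n\ge0$, both conclusions hold with $C_KR_N(\boldsymbol\delta)$ replaced by*
$$
C\Big(\frac1{\sqrt N}+\varepsilon_n+\sum_{k<n}t_k\Big), \tag{5}
$$
*where $C$ is an absolute constant.*

For comparison, Theorem 4.2 of Zhang and Tao (2011) bounds $\Pr\{\Delta_N>\xi\}$ by $2\exp\{H(\xi/8)-N\Lambda^*(\xi/(8\lambda))\}$. It assumes a bounded range and $\Sigma=\mathbf 0$, and it restricts $\xi$. For a fixed law and $H(\delta)\le N$, it gives a deviation of order $\delta+\sqrt{(1+H(\delta))/N}$.

There is a gain even if $H$ is known at only one radius $\delta$. Take the least $n\ge0$ with $2^n\ge H(\delta)$. Put $\delta_k=\infty$ for $k<n$ and $\delta_k=\delta/(\lambda\sigma)$ otherwise. Since $\mu_kr_k\le1$, (3) and (5) give, for $K\ge3$,
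$$
\mathrm E\Delta_N\le C\Big(\delta+\lambda\sigma\frac{(1+H(\delta))^{1/2-1/K}}{\sqrt N}\Big).
$$

The next theorem shows that $R_N$ cannot be reduced. By scaling, it is enough to consider $\lambda=\sigma=1$.

**Theorem 4.3** *Let $K\ge3$. For every $N$ and every profile $\boldsymbol\delta$, there are a compound Poisson law with $\Lambda(1)\le1$ and a finite class of bounded 1-Lipschitz functions such that $H(\delta_k)\le2^k$ for all $k$ and*
$$
\mathrm E\Delta_N\ge c_KR_N(\boldsymbol\delta).
$$
*The constant $c_K>0$ depends only on $K$.*

These examples also satisfy the assumptions of Zhang and Tao. As is usual for worst-case bounds, they depend on $N$.

For polynomial tails the answer is simpler, because the weights $\omega$ disappear.

**Theorem 4.4** *Let $K\ge3$ and $q>2$. Define $t_k$ and $\kappa$ as above, but with $r_k=\mu_k^{-1/(q-1)}$. Take the supremum over laws in $\mathcal I_q$ and over classes of 1-Lipschitz functions with $H(\delta_k)\le2^k$ for all $k$. Then*
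$$
\sup\mathrm E\Delta_N\asymp\frac1{\sqrt N}+\varepsilon_\kappa+\sum_{k<\kappa}t_k ,
$$
*with constants depending only on $K$ and $q$.*

## 5 Asymptotic Convergence

In this section, the worst-case risk is the supremum of $\mathrm E\Delta_N$ over the stated laws and over all classes of 1-Lipschitz functions with $H(\delta)\le\delta^{-p}$ for $0<\delta\le1$. We let $N\to\infty$, and constants may depend on $K$, $p$ and $q$.

**Theorem 5.1** *Let $K\ge3$ and $p^*=K/(K-1)$. The worst-case risk over ID laws with $\Lambda(1)\le1$ has the order*
$$
\begin{cases}
N^{-1/2}, & 0<p<p^*,\\[2pt]
N^{-1/2}(\ln N)^{\frac32-\frac1{2K}}(\ln\ln N)^{\frac1{2K}}, & p=p^*,\\[2pt]
(\ln N/N)^{\frac1{1+p-p/K}}, & p^*<p<K,\\[2pt]
N^{-1/K}, & p\ge K.
\end{cases}
$$

**Proof.** Take $\delta_k=2^{-k/p}$. The entropy condition implies $H(\delta_k)\le2^k$, and the converse holds after multiplying the class by $2^{-1/p}$. By Theorems 4.2 and 4.3, it suffices to compute $R_N$.

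If $p\ge K$, then $\mu_k=r_k=1$ and $2^\kappa\asymp N$, so $R_N\asymp N^{-1/K}$. If $p<K$, then $r_k\asymp k+1$, and (3) gives
$$
Nt_k^2\asymp(k+1)2^{k(1/p^*-1/p)},\qquad\kappa\asymp\ln N,\qquad\varepsilon_\kappa\asymp t_\kappa\asymp(\ln N/N)^{1/(1+p-p/K)}.
$$
The sum $\sum_{k\le\kappa}t_k$ is $O(N^{-1/2})$ for $p<p^*$ and $O(\varepsilon_\kappa)$ for $p>p^*$. This settles those two cases.

Let $p=p^*$. Then $I_i$ is an interval of $\asymp2^i$ integers, on which $t_k\asymp2^{i/2}N^{-1/2}$. If $n\ge1$ of these integers lie below $\kappa$, concavity gives $\Gamma_i\asymp2^{i/2}n\,\omega(1/n)N^{-1/2}$. Hence $\sum_i\Gamma_i\asymp\kappa^{3/2}\omega(1/\kappa)N^{-1/2}$, which is the stated order. ■

**Theorem 5.2** *Let $K\ge3$, $q>2$, $0<p<K$ and*
$$
\gamma=\frac{q-1}{q+p(q-1-q/K)}.
$$
*The worst-case risk over $\mathcal I_q$ has the order $N^{-1/2}$ if $\gamma>1/2$, $N^{-1/2}\ln N$ if $\gamma=1/2$, and $N^{-\gamma}$ if $\gamma<1/2$.*

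**Proof.** Apply Theorem 4.4 to the same profile. Now $(t_k)$ is a geometric sequence with $t_0=N^{-1/2}$, while $\kappa\asymp\ln N$ and $t_\kappa\asymp\varepsilon_\kappa\asymp N^{-\gamma}$. ■

Zhang and Tao (2011) report a rate with exponent $1/1.3$. Their derivation requires $\xi$ to exceed a fixed positive constant, so it does not describe convergence to zero. No rate faster than $N^{-1/2}$ is possible, even for a single function; see (10) below.

## 6 Proofs of Main Results

The positive constants $c$ and $C$ may change from line to line. They never depend on $N$, on the profile or on the class. They may depend on $K$, except in the arguments leading to (5).

### 6.1 Adaptive Nets

Let $B$ be the unit ball, and let $\mathcal L$ be the set of 1-Lipschitz functions on $\mathbb R^K$ with $|f(0)|\le1$. Write $\operatorname{dist}$ for the uniform distance on $B$. Part (a) of the next lemma is due to Kolmogorov and Tikhomirov (1959). We include its proof to show that the constant is absolute.

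**Lemma 6.1** *(a) For $K\ge1$ there are sets of functions $T_k$, $k\ge0$, with $\ln|T_k|\le C2^k$ and $\operatorname{dist}(f,T_k)\le C2^{-k/K}$ for all $f\in\mathcal L$. Here $C$ is absolute.*

*(b) For $K\ge3$ there are sets $T_k$ with $\ln|T_k|\le C_K2^k$ and the following property. For each $f\in\mathcal L$ there are $v_k\ge0$ with $\sum_kv_k\le1$ and*
$$
\operatorname{dist}(f,T_k)\le C_K2^{-k/K}\omega(v_k)^2\qquad\text{for all }k.
$$

**Proof.** (a) Let $h=3\cdot2^{-k/K}$. If $h\ge1$, take $T_k=\{0\}$. Otherwise choose an $h$-net of $B$ with at most $(3/h)^K=2^k$ points. Since $B$ is connected, the net has a spanning tree whose edges have length at most $2h$.

Round the values of $f$ on the net down to multiples of $h$, and extend them to $B$ using a nearest net point. The error is at most $2h$. There are at most $C2^k$ possible values at the root and at most seven possible increments along each edge.

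(b) Multiply $f$ by a fixed smooth cutoff that equals one on $B$ and vanishes outside $2B$. The product $g$ has uniformly bounded supremum, Lipschitz constant and Sobolev $H^1$ norm.

Expand $g$ in an orthonormal basis of compactly supported $C^2$ wavelets, counting the scaling functions in level $0$. The coefficients $c_{j,l}$ satisfy $|c_{j,l}|\le C2^{-j(1+K/2)}$ and $\sum4^jc_{j,l}^2\le C\|g\|_{H^1}^2$ (Meyer, 1992). At most $C2^{jK}$ basis functions of level $j$ meet $2B$. Let $\psi_{j,l}$ be these basis functions multiplied by $2^{-jK/2}$, so that $\sum_l|\psi_{j,l}|\le C$. Then, for a fixed constant $C_1$,
$$
g=C_1\sum_{j\ge0}2^{-j}\sum_lb_{j,l}\psi_{j,l},\qquad|b_{j,l}|\le1,\qquad\sum_js_j\le1,\quad\text{where }s_j=2^{-jK}\sum_lb_{j,l}^2 .
$$
The series converges uniformly.

Fix a depth $d\ge0$ and discard the levels above $d$. At level $j=d-i$, round $b_{j,l}$ toward zero to $2^{-5i/4}y_{j,l}$ with $y_{j,l}\in\mathbb Z$. The uniform error is at most
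$$
C2^{-d}+C\sum_{i\ge0}2^{i-d}2^{-5i/4}\le C2^{-d}.
$$
Integers satisfy $|y|\le y^2$, and $K\ge3$. Therefore
$$
\sum_{j,l}|y_{j,l}|\le\sum_{i=0}^d2^{5i/2}2^{(d-i)K}s_{d-i}\le8\cdot2^{dK}u_d,\qquad u_d:=2^{-d-2}+\frac18\sum_{i=0}^d2^{-i/2}s_{d-i}.
$$
Note that $\sum_du_d\le1$.

There are at most $(\mathrm e(1+2D/n))^n$ vectors in $\mathbb Z^D$ with $\ell_1$ norm at most $n$. Here $D\le C2^{dK}$. For $0<u\le1$, the number of depth-$d$ expansions with $\sum|y_{j,l}|\le8\cdot2^{dK}u$ is thus at most $\exp\{C2^{dK}\varphi(u)\}$. Let $T_k$ consist of all these expansions for which $d\le k+1$ and $2^{dK}\varphi(u)\le2^k$. Then $\ln|T_k|\le C2^k$.

Given $f$, let $d(k)$ be the largest $d$ with $2^{dK}\varphi(u_d)\le2^k$. The depth $d=0$ qualifies, and $\varphi(u_d)\ge2^{-d-2}$ forces $d(k)\le k+1$. By maximality,
$$
x_k:=2^{k-(d(k)+1)K}<\varphi(u_{d(k)+1}),
$$
and
$$
\operatorname{dist}(f,T_k)\le C2^{-d(k)}=2C(2^{-k}x_k)^{1/K}.
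$$
For fixed $d$, the numbers $x_k$ with $d(k)=d$ are distinct powers of two. Since $\varphi^{-1}$ is convex and vanishes at zero, the corresponding values $\varphi^{-1}(x_k)$ sum to at most $2u_{d+1}$. Put $v_k=\varphi^{-1}(x_k)/2$. Then $\sum_kv_k\le1$ and $x_k\le2\varphi(v_k)$, as required. ■

### 6.2 Proof of Theorem 4.2

Let $\eta_1,\dots,\eta_N$ be independent random signs. We use the generic chaining bound (Talagrand, 2014) in the following form. Let $T\subset\mathbb R^N$ be finite and let $W\ge1$. Suppose that $\pi_k:T\to\mathbb R^N$ takes at most $\exp(W2^k)$ values for $0\le k\le n$, and that $\pi_n$ is the identity. Then
$$
\mathrm E\max_{y\in T}|\langle\eta,y\rangle|\le C\sqrt W\max_{y\in T}\Big(\|\pi_0y\|+\sum_{k<n}2^{k/2}\|y-\pi_ky\|\Big). \tag{6}
$$
The same holds for indexed families of vectors.

Define the shells $S_0=B$ and $S_i=2^iB\setminus2^{i-1}B$ for $i\ge1$.

**Lemma 6.2** *Let $\widehat P$ be the empirical measure of fixed points $x_1,\dots,x_{2N}$. Suppose that for some $A,\alpha>0$, all $i,j\ge0$ and all $k\in I_j$,*
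$$
\widehat P\|x\|\le1,\qquad\sum_i2^i\widehat P(S_i)^{1/2}\le A,\qquad\min\Big\{2^i,\frac{4^i\widehat P(S_i)}{\mu_k}\Big\}\le Ar_k2^{-\alpha|i-j|}. \tag{7}
$$
*Let $\mathcal F$ consist of 1-Lipschitz functions with $\ln\mathcal N(\mathcal F,\delta_k,L_1(\widehat P))\le W2^k$ for all $k$, where $W\ge1$. Then*
$$
\mathrm E\sup_{f\in\mathcal F}\Big|\frac1N\sum_{l=1}^N\eta_l\big(f(x_l)-f(x_{N+l})\big)\Big| \tag{8}
$$
*is at most $\sqrt W$ times the quantity (5). For $K\ge3$ it is also at most $C_K\sqrt W\,R_N(\boldsymbol\delta)$. The constants may depend on $A$ and $\alpha$.*

**Proof.** We prove the second assertion, with $n=\kappa$. For the first, take any $n$, use Lemma 6.1(a) in place of Lemma 6.1(b), and replace every $\omega(v_k)$ by $1$.

Replace each $f$ by $f-\widehat Pf$. This leaves (8) unchanged, at most doubles $L_1(\widehat P)$ distances, and makes $\mathcal F\subset\mathcal L$. The functions $f_i(x)=2^{-i}f(2^ix)$ then also lie in $\mathcal L$.

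We claim that for each $k$ there is a partition $\mathcal A_k$ of $\mathcal F$ into at most $\exp(CW2^k)$ sets of $L_1(\widehat P)$ diameter at most $C\varepsilon_k$. If $\varepsilon_k=\delta_k$, this follows from the hypothesis. If $\varepsilon_k=2^{-k/K}$, approximate $f$ on $S_i$ by applying Lemma 6.1(a) with index $k-i$ to $f_i$ when $i\le k$, and by zero when $i>k$. There are at most $\exp(C2^k)$ approximants. The error on $S_i$ is at most $C4^i2^{-k/K}$, and $\sum_i4^i\widehat P(S_i)\le A^2$. This proves the claim.

Choose one function from each set of $\mathcal A_n$, and call the resulting finite class $\mathcal F^*$. Replacing $\mathcal F$ by $\mathcal F^*$ changes (8) by at most $C\varepsilon_n$. We now write $f=\sum_if\mathbf 1_{S_i}$ and bound the contribution of each shell.

Fix $i$ and $k<n$. Label each $f\in\mathcal F^*$ by its set in $\mathcal A_k$ and by an element of $T_k$ nearest to $f_i$. Among the functions with the same label as $f$, choose one that minimizes this distance to $T_k$, and call it $\pi_kf$. Let $\pi_nf=f$. Each $\pi_k$ takes at most $\exp(CW2^k)$ values.

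Let $(v_k)$ be the sequence that Lemma 6.1(b) assigns to $f_i$. The function $g=(f-\pi_kf)\mathbf 1_{S_i}$ satisfies
$$
\|g\|_{L_1(\widehat P)}\le C\varepsilon_k,\qquad\|g\|_\infty\le C2^i2^{-k/K}\omega(v_k)^2 .
$$
Use $\|g\|_2^2\le\min\{\|g\|_\infty\|g\|_1,\|g\|_\infty^2\widehat P(S_i)\}$ and $\omega\le1$ to get
$$
\|g\|_{L_2(\widehat P)}^2\le C\omega(v_k)^22^{-k/K}\varepsilon_k\min\Big\{2^i,\frac{4^i\widehat P(S_i)}{\mu_k}\Big\}.
$$
For $k\in I_j$, condition (7) now gives
$$
\sqrt{2^k/N}\,\|g\|_{L_2(\widehat P)}\le C\,2^{-\alpha|i-j|/2}\,\omega(v_k)t_k . \tag{9}
$$
Also $\|(\pi_0f)\mathbf 1_{S_i}\|_{L_2(\widehat P)}\le2^{i+1}\widehat P(S_i)^{1/2}$. For any function $g$, the vector $(g(x_l)-g(x_{N+l}))_{l\le N}$ has norm at most $2\sqrt N\|g\|_{L_2(\widehat P)}$. By (6) and (9), shell $i$ contributes at most
$$
C\sqrt W\Big(\frac{2^i\widehat P(S_i)^{1/2}}{\sqrt N}+\sum_j2^{-\alpha|i-j|/2}\,\Gamma_j\Big).
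$$
Summing over $i$ proves the lemma. ■

**Proof of Theorem 4.2.** By Proposition 3.1 it suffices to bound $\mathrm E\Delta_N$. After scaling and translation, assume that $\lambda=\sigma=1$ and $\mathrm E\mathbf z=0$.

We first check that $\widehat P\mathrm e^{\|x\|}\le\mathrm e$ implies (7), with $\alpha=1$ and an absolute $A$. Jensen's inequality gives $\widehat P\|x\|\le1$. Markov's inequality gives $\widehat P(S_i)\le\exp(1-2^{i-1})$, and hence the second condition. For the third, let $k\in I_j$. If $i\le j+2$, then $2^i\le16r_k2^{-|i-j|}$. If $i\ge j+3$, then $r_k\le2^{i-2}$, so
$$
4^i\widehat P(S_i)/\mu_k\le4^i\exp(-2^{i-2})\le C2^{-i}\le Cr_k2^{-|i-j|}.
$$

Now let $\widehat P$ be the empirical measure of $\mathbf z_1,\dots,\mathbf z_{2N}$, and put
$$
\Theta=\max\{1,\ln\widehat P\mathrm e^{\|x\|}\},\qquad W=\max\Big\{1,\sup_k2^{-k}\ln\mathcal N(\mathcal F,\delta_k,L_1(\widehat P))\Big\}.
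$$
By (2), $\mathrm E\Theta^2\le C$. The entropy assumption and Markov's inequality give $\Pr\{W>w\}\le\sum_k\exp\{-(w-1)2^k\}$ for $w>1$. Hence $\mathrm EW\le C$.

Since $\widehat P\mathrm e^{\|x\|/\Theta}\le\mathrm e$, Lemma 6.2 applies to the points $\mathbf z_l/\Theta$ and the functions $f(\Theta\,\cdot)/\Theta$. This rescaling does not increase the covering numbers, because $\Theta\ge1$. By symmetrization, $\mathrm E\Delta_N$ is at most the expectation of (8) with $x_l=\mathbf z_l$. The theorem follows from $\mathrm E[\Theta\sqrt W]\le C$. ■

### 6.3 Proof of Theorem 4.3

Let $U$ be the supremum of $\mathrm E\Delta_N$ over the laws and classes allowed in the theorem. We show that $U$ dominates each of the three terms of $R_N$.

For the first term, let $\mathbf z$ be a unit vector times a Poisson variable of mean one, and let $\mathcal F=\{\min(1,\|\cdot\|)\}$. Then $\Lambda(1)=\mathrm e-2$ and $H=0$. The variable $N\mathrm E_Nf$ is binomial with success probability $1-1/\mathrm e$, so
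$$
U\ge cN^{-1/2}. \tag{10}
$$

We need an elementary estimate. Let $Y_1,\dots,Y_b$ be independent, each a sum of at least $\ell\ge\ln(\mathrm eb)$ independent signs. Then
$$
\mathrm E\max_l(Y_l)_+\ge c\sqrt{\ell\ln(\mathrm eb)}. \tag{11}
$$
To see this, split each sum into $j=\lceil\ln(\mathrm eb)/3\rceil$ blocks of length at least $\ell/(2j)$. By the Paley–Zygmund inequality, a block sum is at least half the square root of its length with probability at least $3/32>\mathrm e^{-3}$. Hence $\Pr\{Y_l\ge\sqrt{\ell j/8}\}\ge\mathrm e^{-4}/b$, and (11) follows by independence.

The next lemma is the main construction. At level $k$, a function will consist of cones of height about $a_k$. They fill a fraction about $v_k$ of a cube of side about $\rho_k$, and they carry probability about $m_k$.

**Lemma 6.3** *Let $J$ be a finite set of nonnegative integers. For $k\in J$ let $\rho_k\in2^{\mathbb Z}$, $v_k\in(0,1]$ and $m_k>0$. Put $M_k=m_k/v_k$ and $a_k=\rho_k\omega(v_k)^22^{-k/K}$. Suppose that for some $A\ge1$:*

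1. *$\sum_{k:\rho_k=\rho}v_k\le1$ for every $\rho$, and $Av_k\ge2^{-k}$;*
2. *$ANm_k\ge2^k$ and $m_ka_k\le A\varepsilon_k$;*
3. *$\sum_kM_k\mathrm e^{\rho_k/4}\le A$;*
4. *each of the sequences $x=a,M,\varepsilon$ satisfies $x_k\le A2^{-(k-j)/(2K)}x_j$ for $j<k$ in $J$.*

*Then $U\ge c\sum_{k\in J}g_k$, where $g_k=a_k\sqrt{2^km_k/N}$ and $c$ depends only on $A$ and $K$.*

**Proof.** *Parameters.* Let $\beta>0$ be a small constant, depending only on $A$ and $K$, to be fixed by two requirements below. Put
$$
b_k=\lceil1/v_k\rceil,\qquad n_k=\lfloor\beta2^k/\ln(\mathrm eb_k)\rfloor .
$$
By condition 1, $n_k\ge1$ for all $k$ above a constant $k_0$. Condition 3 gives $\rho_k^2M_k\le C$, so $g_k\le C2^{k/2}N^{-1/2}$. In view of (10), we may discard the indices $k\le k_0$.

Fix a power of two $c_0\le1/(8\sqrt K)$. Let $L_k$ be the least power of $2^K$ with $L_k\ge8n_kb_k$. Divide the cube $(c_0\rho_k,2c_0\rho_k)^K$ into $L_k$ open cubes of side $h_k=c_0\rho_kL_k^{-1/K}$. We call these the *cells of level $k$*. They are cells of the lattice $h_k\mathbb Z^K$, and $h_k$ is a power of two. The large cubes belonging to different values of $\rho_k$ are disjoint.

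We have $L_k\asymp\beta2^k/\varphi(v_k)$, so $h_k\asymp\beta^{-1/K}a_k$. Restrict $J$ to the residue class, modulo a large constant, on which $\sum g_k$ is largest. By condition 4, $h_k$ is then strictly decreasing on $J$.

*The distribution.* Let $\nu$ put mass $M_k/(AL_k)$ at the center $x_Q$ of each cell $Q$ of level $k$, for every $k\in J$. Let $P$ be the corresponding compound Poisson law. The centers of level $k$ have norm at most $\rho_k/4$. Condition 3 therefore gives $\Lambda(1)\le1$ and $\nu(\mathbb R^K)\le1$.

The construction has the following property.

> (★) A cell of level $k$ contains no center of a lower level. It is contained in, or disjoint from, each cell of a lower level. The union of the cells of level $k$ has probability at most $CM_k$.

Indeed, a center of level $j<k$ lies in $(h_j/2)\mathbb Z^K\subset h_k\mathbb Z^K$, and so does any sum of such centers. Hence $\mathbf z$ can fall in a cell of level $k$ only if a jump of level at least $k$ occurs. By condition 4, this has probability at most $CM_k$. The nesting holds because all cells are dyadic.

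By (★), at least $7L_k/8$ cells of level $k$ have probability at most $8CM_k/L_k$. Call these cells *light*. Since $n_k/L_k\le v_k/8$, any $n_k$ light cells of level $k$ have total probability at most $C_1m_k$.

*The class.* For a cell $Q$ of level $k$, define the cone $\chi_Q(x)=(h_k/2-\|x-x_Q\|)_+$, which vanishes outside $Q$. Let $\mathcal F_0$ consist of the sums of $\chi_Q$ over all families of pairwise disjoint light cells with at most $n_k$ cells of each level $k$. Such a sum equals the maximum of its terms, so it is 1-Lipschitz.

The number of choices at level $k$ is at most $(\mathrm eL_k/n_k)^{n_k}\le\exp(C\beta2^k)$, with $C$ independent of $\beta$. Our first requirement on $\beta$ is that this be at most $\exp(2^k/8)$.

*The entropy.* Let $\mathcal E_k$ be the event that some family of at most $n_k$ light cells of level $k$ contains more than $(4C_1+3A)Nm_k$ of the $2N$ sample points. For one family, the number $X$ of such points satisfies $\mathrm E\,\mathrm e^X\le\exp(4C_1Nm_k)$. By condition 2 and a union bound,
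$$
\Pr(\mathcal E_k)\le\exp(2^k/8-3ANm_k)\le\exp(-2\cdot2^k).
$$
Outside $\mathcal E_k$, the level-$k$ part of every $f\in\mathcal F_0$ has empirical $L_1$ norm at most $Ch_km_k\le C\varepsilon_k$.

Fix $j\ge0$. Let $j'$ be the largest of $j$ and the indices $k$ for which $\mathcal E_k$ occurs. Delete from each $f$ all cones of level above $j'$. At most $\exp(2^{j'}/4)$ functions remain. By condition 4, the empirical $L_1$ error is at most
$$
C\sum_{k\in J,\,k>j}\varepsilon_k\le C_2\varepsilon_j\le C_2\delta_j,
$$
where we may take $C_2\ge1$. Hence $\mathcal F=\mathcal F_0/C_2$ satisfies
$$
\mathrm E\,\mathcal N\big(\mathcal F,\delta_j,L_1(\mathbf Z_1^{2N})\big)\le\exp(2^j/4)+\sum_{k>j}\exp(2^k/4-2\cdot2^k)\le\exp(2^j).
$$
Thus $\mathcal F$ is an allowed class.

*The deviation.* Every $f\in\mathcal F_0$ has $0\le\mathrm Ef\le C\sum_kh_km_k\le C$. The desymmetrization inequality (van der Vaart and Wellner, 1996, Lemma 2.3.6) states that $\mathrm E\sup_f|N^{-1}\sum_l\eta_l(f(\mathbf z_l)-\mathrm Ef)|\le2\mathrm E\Delta_N$. It gives
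$$
2C_2U\ge\mathrm E\max_{f\in\mathcal F_0}\frac1N\sum_{l=1}^N\eta_lf(\mathbf z_l)-\frac C{\sqrt N}. \tag{12}
$$

For a cell $Q$ of level $k$, the number of $l\le N$ with $\mathbf z_l=x_Q$ is binomial. Considering the event of exactly one jump shows that its mean is at least
$$
y_k:=\frac{NM_k}{\mathrm eAL_k}\ge\frac{cNm_k}{n_k}\ge\frac{c'\ln(\mathrm eb_k)}\beta,
$$
with $c,c'$ independent of $\beta$. Our second requirement on $\beta$ is that $y_k\ge64\ln(\mathrm eb_k)$.

Call $Q$ *sparse* if this number is below $y_k/2$. By Chebyshev's inequality, that has probability at most $1/16$. So with probability at least $1/2$, at most $L_k/8$ cells of level $k$ are sparse. In that case we call level $k$ *good*.

Put $Y_Q=\sum_{l\le N:\,\mathbf z_l=x_Q}\eta_l$. We select cells in increasing order of level, and select nothing at a level that is not good. At a good level $k$, the cells already selected cover at most the fraction $\sum_{j:\rho_j=\rho_k}v_j/8\le1/8$ of the large cube. Hence at least $5L_k/8\ge n_kb_k$ cells of level $k$ are light, not sparse, and disjoint from those already selected. By a fixed rule, form $n_k$ disjoint groups of $b_k$ such cells. From each group select a cell with the largest $Y_Q$, provided that this value is positive. Let $f\in\mathcal F_0$ be the resulting function.

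Condition on the sample. The selection at level $k$ depends only on the signs attached to centers of level at most $k$. By (★), a sample point in $Q\setminus\{x_Q\}$, with $Q$ of level $k$, is not such a center. These points therefore contribute zero in expectation to the level-$k$ part of $\sum_l\eta_lf(\mathbf z_l)$.

The groups at level $k$ depend only on the sample and on the signs attached to lower levels. So (11) applies to each group, with $\ell=y_k/2$. We obtain
$$
\mathrm E\,\frac1N\sum_l\eta_lf(\mathbf z_l)\ge\frac cN\sum_{k\in J}h_kn_k\sqrt{y_k\ln(\mathrm eb_k)}\ge c\sum_{k\in J}g_k .
$$
Together with (12) and (10), this proves the lemma. ■

**Proof of Theorem 4.3.** *The term $\varepsilon_\kappa$.* Take $J=\{\kappa\}$, $v_\kappa=1$ and $m_\kappa=2^\kappa/N\le2$. Let $\rho_\kappa$ be the largest element of $2^{\mathbb Z}$ not exceeding $\mu_\kappa/m_\kappa$. Then
$$
g_\kappa=m_\kappa a_\kappa\in[\varepsilon_\kappa/2,\varepsilon_\kappa],
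$$
and $\rho_\kappa\le r_\kappa$ by (3). If $\rho_\kappa\ge1$, then $m_\kappa\le\mu_\kappa=\mathrm e^{1-r_\kappa}$. Condition 3 therefore holds whether or not $\rho_\kappa\ge1$, and the other conditions are immediate. Lemma 6.3 gives $U\ge c\varepsilon_\kappa$.

*The term $\sum_i\Gamma_i$.* Start with weights $(v_k)_{k<\kappa}$ that attain all the maxima $\Gamma_i$. Write $w_k=\omega(v_k)t_k$ for the current weights, and let $\theta=1/(14K)$. We make three modifications, each of which preserves $\sum_kw_k$ up to a constant factor.

First, among the indices with the same value of $\lfloor r_k\rfloor$, keep only the largest and give it the sum of their weights. For two such indices $j<k$, (3) and $K\ge3$ give $t_j\le C2^{-(k-j)/6}t_k$, so only a constant factor is lost. Each $I_i$ now has at most $2^i$ surviving indices. Keep either the even or the odd values of $i$, whichever contribute more.

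Second, for a surviving $k\in I_i$, replace $v_k$ by
$$
c\Big(2^{-i}+2^{-\theta k}+\sum_j2^{-\theta|j-k|}v_j\Big),
$$
where $j$ runs over the survivors in $I_i$. For a small constant $c$, the new weights sum to at most one on each $I_i$. They satisfy $v_k\ge c/r_k$ and $v_k\ge c2^{-k}$. Within each $I_i$ they also satisfy $v_j\le2^{\theta|j-k|}v_k$.

Third, let $J$ be the set of survivors $k$ such that $w_k\ge2^{-\theta|j-k|}w_j$ for every survivor $j$. For a given $j$, any maximizer $k$ of $2^{-\theta|j-k|}w_k$ lies in $J$, by the triangle inequality. It also satisfies $w_j\le2^{-\theta|j-k|}w_k$. Summing over $j$ gives
$$
\sum_{k\in J}w_k\ge c\sum_i\Gamma_i . \tag{13}
$$

Let $j<k$ belong to $J$, and put $d=k-j$. Then $2^{-\theta d}\le w_k/w_j\le2^{\theta d}$, and (3) gives
$$
\mathrm e^{r_j-r_k}=\frac{\mu_k}{\mu_j}=\frac{w_k^2}{w_j^2}\cdot\frac{\omega(v_j)^2}{\omega(v_k)^2}\cdot\frac{r_j}{r_k}\cdot2^{-d(1-2/K)}. \tag{14}
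$$
We claim that $v_k/v_j$, $r_k/r_j$ and their inverses are at most $C2^{\theta d}$. This is clear if $j$ and $k$ lie in the same $I_i$. Otherwise put $r=\max\{r_j,r_k\}$. The parity restriction gives $|r_j-r_k|\ge r/2$. Since $v_j,v_k\ge c/r$, taking logarithms in (14) gives
$$
r/2\le Cd+C\ln(2r).
$$
Hence $r\le Cd$. All four ratios are at most $Cr$, and the claim follows.

The same bound holds for ratios of $\omega(v)^2$, by concavity. Thus (14) yields $\mu_k/\mu_j\le C2^{(4\theta-1/3)d}$.

For $k\in J\cap I_i$, set
$$
\rho_k=2^i,\qquad m_k=\frac{\varepsilon_k}{a_k}=\frac{\mu_k}{\rho_k\omega(v_k)^2}.
$$
We check the hypotheses of Lemma 6.3, with $A$ depending only on $K$.

- Condition 1 was arranged above.
- Condition 2 holds because $Nm_k\ge N\mu_k/r_k>2^k$ for $k<\kappa$.
- Condition 3 holds because $M_k\le\mu_k/v_k^2\le Cr_k^2\mathrm e^{-r_k}$ and the integers $\lfloor r_k\rfloor$ are distinct.
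- Condition 4 follows from
$$
\frac{a_k}{a_j}\le C2^{(2\theta-1/K)d},\qquad\frac{M_k}{M_j}\le C2^{(7\theta-1/3)d},\qquad\frac{\varepsilon_k}{\varepsilon_j}\le C2^{-d/K}.
$$

Finally, $g_k=\sqrt{a_k\varepsilon_k2^k/N}\ge w_k/\sqrt2$. Lemma 6.3 and (13) give $U\ge c\sum_i\Gamma_i$. Hence $U\ge cR_N(\boldsymbol\delta)$. ■

### 6.4 Proof of Theorem 4.4

In this subsection $r_k=\mu_k^{-1/(q-1)}$, the sets $I_i$ are defined from these $r_k$, and constants may depend on $q$. Neither (3) nor Lemma 6.2 used the formula for $r_k$, so both remain valid.

Let $\mathbf y$ be compound Poisson with $\nu(\mathbb R^K)\le1$ and $\nu(\|\mathbf u\|>r)\le r^{-q}$ for all $r>0$. If a sum of $n$ jumps has norm above $r$, then one of the jumps has norm above $r/n$. Therefore
$$
\Pr\{\|\mathbf y\|>r\}\le\sum_{n\ge1}\frac n{n!}\Big(\frac nr\Big)^q\le Cr^{-q}. \tag{15}
$$

*Upper bound.* Split a vector with law in $\mathcal I_q$ into the sum of its jumps of norm above one and a remainder. Inequality (15) applies to the first part, and (2) applies to the second. After a translation, $\Pr\{\|\mathbf z\|>r\}\le Cr^{-q}$.

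The inequality of Daniels (1945) states that, for $y\ge1$,
$$
\Pr\big\{\widehat P(\|x\|>r)>y\Pr\{\|\mathbf z\|>r\}\text{ for some }r\big\}\le1/y .
$$
Hence
$$
\Theta=2\max\Big\{1,\sup_rr\widehat P(\|x\|>r)^{1/q}\Big\}
$$
satisfies $\Pr\{\Theta>s\}\le Cs^{-q}$, and so $\mathrm E\Theta^2\le C$.

After the sample is divided by $\Theta$, we have $\widehat P(\|x\|>r)\le(2r)^{-q}$. Thus $\widehat P\|x\|\le1$, $\widehat P(S_i)\le2^{-iq}$ and
$$
4^i\widehat P(S_i)/\mu_k\le r_k(r_k/2^i)^{q-2}.
$$
So (7) holds with $\alpha=\min\{1,q-2\}$. The proof of Theorem 4.2 now gives (5) with $n=\kappa$.

*Lower bound.* The law used for (10) belongs to $\mathcal I_q$. For the other two terms we repeat the construction of Lemma 6.3. Its proof used condition 3 only to obtain $\rho_k^2M_k\le C$, $\nu(\mathbb R^K)\le1$ and membership in the class of laws. It used the decay of $a$ and $M$ in condition 4 only to obtain (★). We verify these facts directly.

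In both cases below, $v_k=1$, the $\rho_k$ are distinct, and $m_k\le\min\{2,\rho_k^{-q}\}$. Also $\sum_km_k\le2$. With $A$ a large constant, it follows that $\rho_k^2M_k\le2$, $\nu(\mathbb R^K)\le1$, and $\nu(\|\mathbf u\|>r)\le r^{-q}$ for all $r>0$. In particular $P\in\mathcal I_q$.

For $\varepsilon_\kappa$, use the same single level as in the proof of Theorem 4.3. It satisfies $m_\kappa\rho_\kappa^q\le\mu_\kappa r_\kappa^{q-1}=1$. Property (★) holds because there is only one level.

For $\sum_{k<\kappa}t_k$, keep the largest $k<\kappa$ in each $I_i$. By (3), this loses only a constant factor. Then make the third modification above with $w_k=t_k$, obtaining a set $J$ with $\sum_{k\in J}t_k\ge c\sum_{k<\kappa}t_k$.

For $j<k$ in $J$, (3) gives $\mu_kr_k<\mu_jr_j$. Since $\mu r=\mu^{(q-2)/(q-1)}$, it follows that $\mu_k<\mu_j$, and so $\varepsilon_k\le2^{-(k-j)/K}\varepsilon_j$.

For $k\in J\cap I_i$, put $\rho_k=2^i$ and $m_k=\mu_k/\rho_k$. Then $c\rho_k^{-q}\le m_k\le\rho_k^{-q}$. Conditions 1 and 2 hold as before, and $g_k\ge t_k/\sqrt2$. Different levels occupy disjoint large cubes. By (15), the large cube of level $k$ has probability at most $C\rho_k^{-q}\le CM_k$. Hence (★) holds, and the construction gives the lower bound $c\sum_{k<\kappa}t_k$. ■

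## 7 Conclusion

For Lipschitz classes and ID samples in dimension $K\ge3$, we have determined the largest expected uniform deviation compatible with given $L_1$ covering numbers. The result covers both an exponential moment and polynomial Lévy tails of order $q>2$. Under an exponential moment, it improves the known rates by a power of $N$ for every entropy exponent $1<p<K$.

The gain comes from combining the Lipschitz and entropy assumptions. The bound on $\mathrm E\Delta_N$ uses infinite divisibility only to control the tails, and compound Poisson laws already attain it. We have not determined the exact answer for general profiles when $K=2$, or for tails of order $q\le2$.
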